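# Only Ties Confound: Recovering Granger Networks from Confounder Path Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden white series that reaches two observed series with different delays can make a Granger test report a spurious edge. We ask which path delays defeat every method, rather than regression alone. For linear networks with arbitrary feedback and any number of hidden white series, only *ties* can do so. A tie is a confounder path delay exactly equal to the delay of a true edge between the same series. Without ties, and for almost all coefficients, the autocovariances and the confounder path delays determine the true graph, its delays and its coefficients. We give a consistent estimator of all three. When nothing is known about the confounders, all tie-free networks of least dimension that fit the data have the same delayed skeleton. These results extend two theorems on bow-free acyclic models to stationary systems with feedback, although both theorems fail for static models with feedback.

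## 1 Introduction

Records of climate, neural activity and social media rarely contain every relevant time series. The missing series create dependencies that a Granger test reads as causal. An analyst may nevertheless know how long a hidden influence takes to reach each observed series.

Bahadori and Liu [3] proposed using this knowledge. They defined the *path delay* by adding the delays of the forward edges of a path and subtracting those of the backward edges. For a hidden white co-parent $X_i\leftarrow Z\to X_j$, they showed that a spurious edge $X_i\to X_j$ appears exactly when the path delay is positive. Thus any two unequal delays produce a spurious edge in one of the two directions.

Their criterion describes the failure of one procedure. We ask instead: **for which confounder path delays is the true Granger network actually lost?**

We show that the only dangerous value is the delay of a true edge from $X_i$ to $X_j$. If no such tie occurs, the whole observed network is generically recoverable. The graph need not be known, sparse or acyclic. The confounders may be strong and may outnumber the observed series, and the noise may be Gaussian.

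The difficulty comes from feedback. In a finite acyclic model one identifies the equations in causal order, beginning with a variable that has no parents. A stationary feedback system has no first variable. We show that its poles supply a different order, in which the remaining ambiguity is triangular.

Section 2 gives the model and earlier work. Section 3 presents the identification theorem, and Section 4 treats model selection and estimation. Section 5 shows that finite confounder memory is needed. The proofs are in Section 7.

## 2 Preliminaries and Related Work

A *link* $e=(j,i,s)$, with $s\ge1$, joins $X_i(t-s)$ to $X_j(t)$. We allow $i=j$. A *network* $G$ on observed series $X_1,\dots,X_n$ consists of a finite set $E$ of links, its true edges, and finitely many delayed edges from hidden series $Z_h$ to observed series. Its equations are

$$
X_j(t)=\sum_{(j,i,s)\in E}b_{jis}X_i(t-s)+w_j(t),\qquad
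w_j(t)=\sum_{h,\tau}c_{jh\tau}Z_h(t-\tau)+\varepsilon_j(t). \tag{2.1}
$$

The second sum runs over the hidden edges into $X_j$. The $Z_h$ and $\varepsilon_j$ are mutually uncorrelated white noises with variances $1$ and $d_j>0$. Several edges may join the same pair of series, so moving average confounders are included.

Let $F$ be the set of links $(j,i,s)$ such that some path $X_i\leftarrow Z_h\to X_j$ has path delay $s$. We call $E\cup F$ the *delayed skeleton*.

For a matrix Laurent series $M$, put $M^*(z)=M(1/z)^\top$ and $M^{-*}=(M^*)^{-1}$. Write $M_j$ for row $j$, and $[M]_{(j,i,s)}$ for the coefficient of $z^s$ in $M_{ji}$. The support $\operatorname{supp}M$ is the set of links with a nonzero coefficient. A *filter* is a real $n\times n$ polynomial matrix with constant term $I$. It is *stable* if its determinant has no zero in $|z|\le1$.

The true filter $A$ has $[A]_e=-b_e$ and is assumed stable. Let $\theta=(c,d)$ range over the set $\Theta$ of all admissible values. The spectrum $\Omega_\theta$ of $w$ is polynomial in $\theta$ and supported in $F$. It equals $I$ at the point $\theta_0$ where $c=0$ and all $d_j=1$. The observed spectrum is

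$$
S(z)=\sum_{s\in\mathbb Z}\operatorname{Cov}\bigl(X(t),X(t-s)\bigr)z^s=A^{-1}\Omega_\theta A^{-*}. \tag{2.2}
$$

By the Lyapunov equation for $(X,Z)$, each coefficient of $S$ is a rational function of $(b,\theta)$ with no pole at stable parameters. "Almost every" refers to Lebesgue measure on these parameters.

Graphical methods for hidden series [6, 8] work with conditional independences, which in general leave direct edges undetermined. Geiger et al. [7] identify effects using non-Gaussian noise, or up to finitely many possibilities using second moments, with no more hidden than observed series. Salehkaleybar et al. [14] recover the observed graph under quantitative conditions on the parameters. Reiter et al. [13] give a half-trek criterion for acyclic process graphs. Hochsprung, Runge and Gerhardus [11] are closest in their use of delays. They give sufficient lag conditions for identifying effects in a known graph, and they allow autoregressive hidden series, which we do not. Hannan [10] developed the classical identification theory for systems with moving average errors.

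The nearest results concern static models, where the counterpart of a tie is a *bow*. Brito and Pearl [5] proved that a given bow-free acyclic graph is generically identifiable. Nowzohour et al. [12] proved that equivalent bow-free acyclic graphs have the same skeleton. Asiaee et al. [2] recently showed that the sparsest acyclic representations of a generic bow-free model are algebraically equivalent to it. Acyclic static models arise in (2.1) when every link from $i$ to $j$ has delay $j-i$. For static cyclic graphs, Améndola et al. [1] proved that the dimension count survives, and they note that generic identifiability and the skeleton theorem do not. We recover both for delayed feedback.

We borrow the coprimeness argument of [10], the row-by-row solution of [5], the linearization at the identity used in [1, 12], and the dimension comparison used in [2]. The new steps are the triangular reduction and the damping argument of Lemma 3.3.

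## 3 Identifying Granger networks from confounder path delays

We begin with the example of [3], in which $Z$ is hidden:

$$
X_1(t)=\alpha Z(t-2)+\varepsilon_1(t),\quad
X_2(t)=\beta Z(t-1)+\gamma X_3(t-1)+\varepsilon_2(t),\quad
X_3(t)=\varepsilon_3(t). \tag{3.3}
$$

The best linear predictor of $X_1(t)$ is $\rho X_2(t-1)-\rho\gamma X_3(t-2)$, where $\rho=\alpha\beta/(\beta^2+d_2)$. Regression therefore finds two spurious edges. However, $E=\{(2,3,1)\}$ and $F=\{(1,2,1)\}$ are disjoint, and this will suffice to remove both.

**The Tied Structure.** Now take two series joined by one edge $X_1\to X_2$ of delay $s$ and by a hidden co-parent of path delay $s$. The pairs $(X_1(t-s),X_2(t))$ are uncorrelated across $t$. The co-parent alone can give them any positive definite covariance matrix. With Gaussian noise, no method can decide whether the edge is present. Ties therefore cannot be allowed in general.

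**Definition 3.1.** *A network is* tie-free *if $E\cap F=\emptyset$. An* explanation *of $S$ is a stable filter $A'$ whose residual spectrum $\Omega'=A'SA'^*$ has finite support disjoint from $\operatorname{supp}A'$. For disjoint finite sets of links $E',F'$, it has* type $(E',F')$ *if $\operatorname{supp}A'\subseteq E'$ and $\operatorname{supp}\Omega'\subseteq F'$.*

Every tie-free network that reproduces $S$ gives an explanation. We compare explanations by their feedback.

**Definition 3.2.** *The* cycle delay $\kappa(E)$ *is the largest total delay of a family of vertex-disjoint directed cycles of $E$, viewed as a graph on $\{1,\dots,n\}$. Self-loops count as cycles, and the empty family has delay zero.*

In the expansion of $\det A$, distinct families of cycles contribute distinct monomials in $b$. Hence

$$
\deg\det A\le\kappa(E),\quad\text{with equality for almost every } b. \tag{3.4}
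$$

Our first lemma is classical. It says that an explanation must account for all the poles of $S$.

**Lemma 3.1.** *Suppose $\det\Omega_\theta$ is nonzero at every zero of $\det A$. Then $A'A^{-1}$ is a polynomial matrix for every explanation $A'$.*

The second lemma supplies the order that replaces causal order.

**Lemma 3.2.** *Let $V_1,\dots,V_n$ be real linear spaces of row vectors in $\mathbb R(z)^n$. Suppose $\det(I+N)=1$ whenever $N_j\in V_j$ for all $j$. Then the indices can be relabelled so that every vector in $V_j$ vanishes in all coordinates $k\ge j$.*

The third lemma follows a competing explanation as the network is damped to white noise. Put $A_\lambda(z)=A(\lambda z)$ and $S_{\lambda,\theta}=A_\lambda^{-1}\Omega_\theta A_\lambda^{-*}$.

**Lemma 3.3.** *Fix a stable filter $A$ and a type $(E',F')$ with $\kappa(E')\le\deg\det A$. Let $\mathcal T$ be the set of $(\lambda,\theta)\in(0,1)\times\Theta$ for which $S_{\lambda,\theta}$ has an explanation of this type. If $\mathcal T$ is not null, there is a filter $\widehat A$, supported in $E'$ and with coefficients rational in $(\lambda,\theta)$, such that:*

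*(a) $\widehat A$ has no pole at $(0,\theta_0)$ and equals $I$ there.*

*(b) At almost every point of $\mathcal T$, it is the only explanation of this type.*

*(c) $[\widehat A S_{\lambda,\theta}\widehat A^*]_e$ vanishes identically for every link $e\notin F'$.*

*Proof.* The three lemmas are proved in Section 7.1.

**Theorem 3.1.** *Let $G$ be tie-free. For almost every $(b,\theta)$, every explanation $A'$ of $S$ satisfies $\kappa(\operatorname{supp}A')\ge\kappa(E)$. When equality holds:*

*(i) $E\cup F\subseteq\operatorname{supp}A'\cup\operatorname{supp}\Omega'$.*

*(ii) If $\operatorname{supp}A'$ avoids $F$ and $\operatorname{supp}\Omega'$ avoids $E$, then $A'=A$.*

*Proof.* See Section 7.1.4. Lemma 3.3 carries any competitor into a neighbourhood of white noise, where the implicit function theorem applies.

Call a finite set of links $\widetilde F$ a *valid prior* if it contains $F$ and avoids $E$. For example, it may consist of an interval around each uncertain path delay.

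**Corollary 3.1.** *For almost every parameter of a tie-free network, the following hold.*

1. *(Unknown graph.) Given a valid prior $\widetilde F$, consider the stable filters that are supported outside $\widetilde F$ and whose residual spectrum is supported in $\widetilde F$. The true filter is the unique one of least cycle delay.*
2. *(Unknown confounders.) Given $E$, the true filter is the only stable filter supported in $E$ whose residual spectrum has finite support avoiding $E$.*

*Proof.* In both cases a competitor is an explanation with cycle delay at most $\kappa(E)$, and it satisfies the hypotheses of (ii). ∎

Ties are rare when the delays are spread out. Fix a graph and draw its delays independently and uniformly from $\{1,\dots,D\}$. By a union bound, a tie has probability $O(1/D)$. In contrast, regression finds a spurious edge in the co-parent structure with probability $1-1/D$.

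## 4 Consistency without causal sufficiency

Without prior knowledge, an edge can be indistinguishable from a co-parent with the same delay. The delayed skeleton is still determined. Let $\dim G$ be the dimension of the set of spectra that $G$ generates, made precise in Section 7.2.

**Theorem 4.1.** *Let $G$ be tie-free. For almost every $(b,\theta)$, every tie-free network $G'$ that reproduces $S$ satisfies $\dim G'\ge\dim G$, and equality implies $E'\cup F'=E\cup F$. If $G'$ has the same hidden edges as $G$ and $|E'|\le|E|$, then $E'=E$ and the coefficients of these edges agree.*

We next turn Corollary 3.1 into an estimator. Its inputs are $T$ observations, a valid prior $\widetilde F$ with all delays at most $q$, and an upper bound $L$ on the delays in $E$.

For $R\ge1$, let $\mathcal K_R$ consist of the filters of degree at most $L$ that are supported outside $\widetilde F$, have coefficients bounded by $R$, and have no determinant zero in $|z|<1+1/R$. Put

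$$
Q(A')=\max\bigl\{\,|[A'SA'^*]_{(j,i,s)}| : (j,i,s)\notin\widetilde F,\ 1\le s\le q+nL\,\bigr\}.
$$

Let $Q_T$ be the same quantity computed from sample autocovariances. Among the filters in $\mathcal K_{\log T}$ with $Q_T\le T^{-1/4}$, choose $A^{(T)}$ to have least cycle delay and, subject to that, fewest edges. If there is no such filter, return $I$.

**Theorem 4.2.** *Suppose the noises are mutually independent i.i.d. sequences with finite fourth moments. For almost every parameter of a tie-free network, $A^{(T)}\to A$ in probability and $\mathbb P[\operatorname{supp}A^{(T)}=E]\to1$.*

This estimator involves a combinatorial search. Excluding some further coincidences makes both the search and the genericity unnecessary. Let $\overline F$ consist of the links $(j,i,s)$ for which some walk

$$X_i\leftarrow Z_{h_1}\to X_{k_1}\leftarrow Z_{h_2}\to\cdots\to X_j$$

has path delay $s$ and has accumulated delay at most zero at every intermediate observed node. This set contains $F$. It is finite, because the last co-parent on the walk must contribute at least $s$.

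**Proposition 4.1.** *Suppose $E\cap\overline F=\emptyset$. Let $\Pi_1,\Pi_2,\dots$ be the coefficient matrices in the regression of $X(t)$ on its entire past. For $s=1,2,\dots$, form*

$$R_s=\Pi_s+\sum_{r=1}^{s-1}W_r\Pi_{s-r}.$$

*Let $W_s$ keep the entries of $R_s$ that belong to $\overline F$, with zeros elsewhere, and put $B_s=R_s-W_s$. For every stable parameter value, $B_s$ is the matrix of true effects at delay $s$.*

*Proof.* The three results of this section are proved in Sections 7.2–7.4.

## 5 Examples

**Removing the Spurious Edges.** In (3.3) we have $\overline F=F$. At $s=1$ the recursion assigns $\gamma$ to $B_1$ and $\rho$ to $W_1$. At $s=2$ it gives $(R_2)_{13}=-\rho\gamma+\rho\gamma=0$. Only the true edge remains.

**The Need for Finite Memory.** The theorem of [5] permits confounding between all pairs not joined by an edge. Its literal analogue for time series is false, so Theorem 3.1 does not follow by unrolling the graph in time.

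Take $E=\{(2,1,1),(1,2,1)\}$ and $F=\{(2,1,3)\}$. Consider the parameter value

$$X_1(t)=w_1(t),\qquad X_2(t)=4X_1(t-1)+w_2(t),$$

where both noises have variance $1$ and $\operatorname{Cov}(w_2(t),w_1(t-3))=1/2$. The candidate residuals $X_1(t)-uX_2(t-1)$ and $X_2(t)-vX_1(t-1)$ are uncorrelated along both links of $E$ exactly when

$$4-2u-v=0,\qquad u(4v-17)=0.$$

The solutions are $(0,4)$ and $(-1/8,17/4)$. Both are stable, since $|uv|<1$. The Jacobian determinant $4v-17-8u$ equals $-1$ at the first and $1$ at the second.

Two stable solutions therefore persist on an open set of parameters. If residual correlations are allowed at all untied delays, generic identification fails. By Corollary 3.1, the false solution almost always needs infinitely many such correlations.

## 6 Conclusion

A positive confounder path delay can mislead regression, but for almost all coefficients the network remains recoverable unless there is a tie. Absent ties, the data determine the delayed skeleton, and the confounder delays tell which of its links are causal.

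Our consistency result is pointwise and for fixed $n$. We have not obtained high dimensional rates, or an efficient algorithm beyond the setting of Proposition 4.1. We also do not know whether the least cycle delay requirement can be dropped from Corollary 3.1(1).

## 7 Supplementary Materials

A nonzero rational function vanishes only on a null set. We also use these standard facts [4, ch. 2]:

- Projections of semialgebraic sets are semialgebraic.
- A semialgebraic set of positive measure has nonempty interior.
- The image of a nonempty open semialgebraic set under a rational map has dimension equal to the generic rank of the map.
- For nonempty semialgebraic $Y$, we have $\dim(\operatorname{cl}Y\setminus Y)<\dim Y$.
- A positive semialgebraic function of $R$ is at least $R^{-C}$ for some $C$ and all large $R$.

### 7.1 Proofs of Section 3

**7.1.1 Proof of Lemma 3.1.** Put $U=A'A^{-1}$. From $\Omega'=U\Omega_\theta U^*$ we obtain

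$$U\Omega_\theta=\Omega'A'^{-*}A^*.$$

Here $\Omega'$ is a Laurent polynomial, since $\Omega'=\Omega'^*$ and its support is finite. A finite pole $\zeta$ of $U$ must be a zero of $\det A$, so $|\zeta|>1$. The right side is analytic at $\zeta$, because $A'(1/\zeta)$ is invertible. Since $\Omega_\theta(\zeta)$ is invertible, $U$ is analytic there too. Thus $U$ has no finite poles. ∎

**7.1.2 Proof of Lemma 3.2.** A real vector space is not a finite union of proper subspaces. We can therefore choose $N_j\in V_j$ to be nonzero in every coordinate where $V_j$ does not vanish identically. For all real $t_1,\dots,t_n$,

$$1=\det\bigl(I+\operatorname{diag}(t)N\bigr)=\sum_{J\subseteq\{1,\dots,n\}}\det N_{JJ}\prod_{j\in J}t_j .$$

Hence every nonempty principal minor of $N$ is zero.

The rest is a standard argument. Suppose the directed graph of nonzero entries of $N$ has a cycle, and let $J$ be the vertex set of a shortest one. Any other arc within $J$ would create a shorter cycle. So $\det N_{JJ}$ is, up to sign, the nonzero product along the cycle, a contradiction. The graph is acyclic, and a topological order gives the claim. ∎

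**7.1.3 Proof of Lemma 3.3.**

*Step 1: the candidates form a product of affine spaces.* The product of $\det\Omega_\theta(\zeta/\lambda)$ over the zeros $\zeta$ of $\det A$ is rational in $(\lambda,\theta)$ and equals $1$ at $\theta=\theta_0$. So Lemma 3.1 applies to $S_{\lambda,\theta}$ for almost every $(\lambda,\theta)$. At such points every explanation of type $(E',F')$ has the form $M(\lambda z)$ with $M$ in

$$\mathcal A=\{\text{filters }M:\ \operatorname{supp}M\subseteq E',\ MA^{-1}\text{ is polynomial}\}.$$

This set does not depend on $(\lambda,\theta)$. It is nonempty because $\mathcal T$ is not null. Fix $P\in\mathcal A$.

Let $\mathcal L_j$ be the space of polynomial rows $\ell$ such that $\ell(0)=0$, the row $\ell$ uses only links of $E'$ into $j$, and $\ell A^{-1}$ is polynomial. The conditions defining $\mathcal A$ apply to each row separately, so

$$\mathcal A=\{M: M_j\in P_j+\mathcal L_j\text{ for all }j\}.$$

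*Step 2: the ambiguity is triangular.* For $M\in\mathcal A$, the polynomial $\det A$ divides $\det M$. Also $\deg\det M\le\kappa(E')\le\deg\det A$, and both determinants have constant term $1$. Hence $\det M=\det A$, and so $\det(MP^{-1})=1$ for every $M\in\mathcal A$.

Apply Lemma 3.2 to $V_j=\mathcal L_jP^{-1}$ and relabel accordingly. Since $P(0)=I$, the power series $\ell$ and $\ell P^{-1}$ have the same lowest order term. Therefore the lowest order term of any nonzero $\ell\in\mathcal L_j$ involves only coordinates $k<j$.

*Step 3: a basis that survives damping.* Fix $j$. Let position $(k,s)$ of a row denote the coefficient of $z^s$ in coordinate $k$. Order the positions first by $s$ and then by $k$.

Take a reduced echelon basis $\ell^1,\dots,\ell^\mu$ of $\mathcal L_j$. Thus $\ell^a$ has first nonzero position $(k_a,s_a)$, and its coefficient at $(k_m,s_m)$ is $\delta_{am}$. We have $(j,k_a,s_a)\in E'$, and Step 2 gives $k_a<j$. Put

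$$\ell^a_\lambda(z)=\lambda^{-s_a}\ell^a(\lambda z).$$

This row is polynomial in $\lambda$. Its coefficient at $(k_m,s_m)$ is $\delta_{am}$ for every $\lambda$, including zero. For $\lambda\ne0$, row $j$ of any candidate $M(\lambda z)$ equals $P_j(\lambda z)+\sum_a x_a\ell^a_\lambda(z)$ for some real numbers $x_a$.

*Step 4: solving row by row.* Suppose that for all $k<j$ the rows $\widehat A_k$ have been constructed, are rational in $(\lambda,\theta)$, and are regular with value $I_k$ at $(0,\theta_0)$. For $m=1,\dots,\mu$, require the coefficient of $z^{s_m}$ to vanish in

$$
\Bigl(P_j(\lambda z)+\sum_a x_a\ell^a_\lambda(z)\Bigr)\,S_{\lambda,\theta}\,\widehat A_{k_m}^{\,*}. \tag{7.5}
$$

This is a square linear system for $x$. Its coefficients are rational in $(\lambda,\theta)$ and regular at $(0,\theta_0)$. At that point $S_{\lambda,\theta}=I$ and $P_j(\lambda z)=I_j$, so the system reads $x_m=0$ for each $m$.

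Its determinant is therefore a nonzero rational function. Its solution is rational, regular at $(0,\theta_0)$, and zero there. This solution defines $\widehat A_j$. If $\mu=0$, as happens for $j=1$, set $\widehat A_j=P_j(\lambda z)$. This proves (a).

Discard the null set from Step 1 and the null set where one of these systems is singular or undefined. The residual spectrum of an explanation of type $(E',F')$ vanishes on $E'$. By induction on $j$, its row $j$ solves (7.5) and equals $\widehat A_j$. This proves (b).

For $e\notin F'$, the rational function in (c) now vanishes at almost every point of $\mathcal T$. Since $\mathcal T$ is not null, it vanishes identically. ∎

**7.1.4 Proof of Theorem 3.1.** For fixed $A$, the product of $\det\Omega_\theta(\zeta)$ over the zeros of $\det A$ is a polynomial in $\theta$ equal to $1$ at $\theta_0$. So Lemma 3.1 applies almost everywhere, and $\det A$ divides $\det A'$. By (3.4), almost everywhere,

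$$\kappa(\operatorname{supp}A')\ge\deg\det A'\ge\deg\det A=\kappa(E).$$

There are countably many types. It therefore suffices to prove two claims for each fixed type $(E',F')$ with $\kappa(E')\le\kappa(E)$, and then take $(E',F')=(\operatorname{supp}A',\operatorname{supp}\Omega')$.

- **Claim (i).** If some $e\in E\cup F$ lies outside $E'\cup F'$, the parameters with an explanation of this type form a null set.
- **Claim (ii).** If $E\cup E'$ avoids $F\cup F'$, the parameters with an explanation of this type other than $A$ form a null set.

Clearing denominators in $A^{-1}\Omega_\theta A^{-*}=A'^{-1}\Omega'A'^{-*}$ shows that both sets are semialgebraic, hence measurable. We need two observations.

*Damping detects null sets.* Let $b_\lambda$ be the coefficient vector of $A_\lambda$, and let $\mathcal N$ be a measurable set of parameters. Suppose that for almost every stable $b$, the set $\{(\lambda,\theta)\in(0,1)\times\Theta:(b_\lambda,\theta)\in\mathcal N\}$ is null. Then $\mathcal N$ is null.

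Indeed, $b\mapsto b_\lambda$ is an invertible linear map. By Fubini's theorem, $\mathcal N\cap\{(b_\lambda,\theta):b\text{ stable}\}$ is null for almost every $\lambda$. Take a sequence of such $\lambda$ tending to $1$. Stability is an open condition, so the corresponding sets cover $\mathcal N$.

*Local uniqueness.* Let $J$ be a finite set of links. Consider the equations $[MSM^*]_f=0$, $f\in J$, for a filter $M$ supported in $J$. They involve finitely many coefficients of $S$. At $M=S=I$ they hold, and their Jacobian in the coefficients of $M$ is the identity. By the implicit function theorem, for $(b,\theta)$ near $(0,\theta_0)$ they have a unique solution $M^J(b,\theta)$ near $I$, and this solution is analytic.

*Proof of Claim (ii).* Fix a stable $b$ with $\deg\det A=\kappa(E)$. If $\mathcal T$ is not null, take $\widehat A$ from Lemma 3.3. Near $(\lambda,\theta)=(0,\theta_0)$, both $\widehat A$ and $A_\lambda$ are near $I$. Both solve the equations for $J=E\cup E'$, since $J$ avoids $F\cup F'$.

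They therefore agree near that point, and by rationality they agree identically. By Lemma 3.3(b), an explanation other than $A_\lambda$ exists only for a null set of $(\lambda,\theta)$. This also holds trivially if $\mathcal T$ is null. The first observation gives the claim.

*Proof of Claim (i).* Near $(0,\theta_0)$ define the analytic function

$$g(b,\theta)=\bigl[M^{E'}S\,(M^{E'})^*\bigr]_e .$$

It is not identically zero, as we check in two cases.

If $e\in E$, vary only $b_e$. The first order change in $S$ has support $\{e\}$, which avoids $E'$. Hence $M^{E'}=I+O(b_e^2)$ and $g=b_e+O(b_e^2)$.

If $e\in F$, choose two hidden edges that realize its path delay. Give both a small weight $\delta$ and give every other edge weight zero. Then $\operatorname{supp}S=\{e\}$, so $M^{E'}=I$ and $g=\delta^2$.

Now expand $g(b_\lambda,\theta)$ in powers of $\lambda$ and $\theta-\theta_0$. All delays are positive, so each coefficient is a polynomial in $b$. These polynomials regroup the Taylor monomials of $g$, so at least one is nonzero. Thus for almost every $b$, the germ of $(\lambda,\theta)\mapsto g(b_\lambda,\theta)$ at $(0,\theta_0)$ is nonzero.

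Fix such a stable $b$ with $\deg\det A=\kappa(E)$. If $\mathcal T$ were not null, Lemma 3.3(a) and (c) would give $\widehat A=M^{E'}(b_\lambda,\theta)$ near $(0,\theta_0)$. Since $e\notin F'$, part (c) would then make the germ zero. So $\mathcal T$ is null, and the first observation gives the claim. ∎

### 7.2 Proof of Theorem 4.1

Suppose the delays in $E$ are at most $L$ and those in $F$ are at most $q$. On the unit circle, $A^{-*}$ expands in nonpositive powers of $z$. Hence

$$
(\det A)\,S=\operatorname{adj}(A)\,\Omega_\theta A^{-*}\quad\text{has no power above }q+(n-1)L. \tag{7.6}
$$

For two networks obeying these bounds, $(\det A)(\det A')(S-S')$ has no power above $K=q+2nL$. The resulting recurrence shows that spectra agreeing up to lag $K$ agree at all lags.

Let $\varphi$ map the parameters of $G$ to the autocovariances up to lag $K$, and let $\mathcal M$ be its image. We define $\dim G=\dim\mathcal M$. This is the generic rank of $\varphi$, and it does not change when $K$ increases.

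There are countably many networks $G'$, so fix a tie-free one and define $\varphi',\mathcal M'$ with a common $K$. We may assume that $\varphi^{-1}(\mathcal M')$ is not null. It then has interior, and

$$\dim G=\dim(\mathcal M\cap\mathcal M')\le\dim G'.$$

Suppose equality holds, and put $Y=\mathcal M'\setminus\mathcal M$. The set $\operatorname{cl}Y\setminus Y$ has dimension below $\dim G'$. Some point of $\mathcal M\cap\mathcal M'$ therefore lies outside $\operatorname{cl}Y$. By continuity, $\varphi'$ maps a nonempty open set into $\mathcal M$.

So each network has a parameter at which Theorem 3.1 holds and whose spectrum the other network reproduces. Applying the theorem in both directions gives $\kappa(E)=\kappa(E')$. Part (i), again in both directions, gives $E\cup F=E'\cup F'$.

For the last assertion, let $r$ be the generic rank of $\theta\mapsto\Omega_\theta$. The map $\varphi$ factors through $(b,\Omega)$, so $\dim G\le|E|+r$. At $(b,\Omega)=(0,I)$, the differential of (2.2) is

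$$\delta S=-\delta A-\delta A^*+\delta\Omega.$$

It is injective because $E\cap F=\emptyset$, and it stays injective nearby. Choosing a nearby $\theta$ of rank $r$ gives $\dim G=|E|+r$.

The same formula holds for $G'$. If the hidden edges agree and $|E'|\le|E|$, the dimensions must be equal. Then the skeletons agree and $F'=F$, so $E'=E$. Corollary 3.1(2) identifies the coefficients. ∎

### 7.3 Proof of Theorem 4.2

Take a parameter at which Corollary 3.1 holds and every $b_e$ is nonzero.

Suppose $A'\in\mathcal K_R$ and $Q(A')=0$. By (7.6), $(\det A)\Omega'$ has no power above $q+nL$. The coefficients of $\Omega'$ at lags $q+1,\dots,q+nL$ vanish. Since $\det A$ has degree at most $nL$ and constant term $1$, all later coefficients vanish by induction. Thus $\operatorname{supp}\Omega'\subseteq\widetilde F$. If also $\kappa(\operatorname{supp}A')\le\kappa(E)$, Corollary 3.1 gives $A'=A$.

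Let $\|\cdot\|$ denote the largest absolute coefficient. Fix $\delta>0$ and put

$$\mathcal D_R=\{A'\in\mathcal K_R:\ \kappa(\operatorname{supp}A')\le\kappa(E),\ \|A'-A\|\ge\delta\}.$$

This set is compact. Indeed, the condition on determinant zeros is closed by Hurwitz's theorem, and the condition on $\kappa$ defines a finite union of coordinate subspaces.

Since $Q>0$ on $\mathcal D_R$, the function $R\mapsto\min(1,\inf_{\mathcal D_R}Q)$ is positive and semialgebraic. Therefore $Q\ge(\log T)^{-C}$ on $\mathcal D_{\log T}$ for some $C$ and all large $T$.

Sample autocovariances at finitely many lags have error $O_P(T^{-1/2})$ [9]. Hence

$$\sup_{\mathcal K_{\log T}}|Q_T-Q|=O_P(T^{-1/2}\log^2T).$$

With probability tending to one, $A$ passes the threshold and no member of $\mathcal D_{\log T}$ does. On that event $\kappa(\operatorname{supp}A^{(T)})\le\kappa(E)$, so $\|A^{(T)}-A\|<\delta$.

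If $\delta$ is smaller than every $|b_e|$, the selected support contains $E$. Its cycle delay then equals $\kappa(E)$, and the rule of fewest edges makes the support exactly $E$. ∎

### 7.4 Proof of Proposition 4.1

The spectrum $\Omega_\theta$ is positive definite on the unit circle. By spectral factorization [9],

$$w(t)=\eta(t)+\sum_{s\ge1}W_s\eta(t-s),$$

where $\eta$ is the innovation of $w$ and $W=I+\sum_sW_sz^s$ is a stable filter. We show that these $W_s$ are the matrices produced by the recursion.

First, $\operatorname{supp}W\subseteq\overline F$. The projection of $w_j(t)$ on the variables $w_k(u)$ with $u\le t-s$ is $\sum_{r\ge s}(W_r)_j\,\eta(t-r)$. Written in terms of those variables, its coefficient on $w_i(t-s)$ is $(W_s)_{ji}$. Such coefficients are unique because $\Omega_\theta$ is bounded above and below on the circle.

Join two noise variables when they share a hidden variable $Z_h(u)$. Split the variables at times up to $t-s$ into two groups: those connected to $w_j(t)$ through variables at such times, and the rest. The second group is orthogonal to the first group and to $w_j(t)$, so its coefficients vanish. A nonzero $(W_s)_{ji}$ therefore gives a walk of the kind defining $\overline F$.

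Since $A$ and $W$ are stable, $\eta$ is also the innovation of $X$. Hence

$$A=W\Bigl(I-\sum_s\Pi_sz^s\Bigr).$$

Write $A=I-\sum_sB_sz^s$. Comparing coefficients gives

$$B_s+W_s=\Pi_s+\sum_{r=1}^{s-1}W_r\Pi_{s-r}.$$

The matrix $W_s$ is supported in $\overline F$ and $B_s$ is supported outside it. Induction on $s$ completes the proof. ∎
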